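# Path Length of Relaxed EM for Quasi-Concave Likelihoods: Exponential Families, Kullback Regularization and the Exact Exponent of the Condition Number

Claude

*Autonomous unpublished manuscript*

We determine how long a trajectory of the Kullback proximal (relaxed EM) algorithm of Chrétien and Hero can be. The log-likelihood is assumed quasi-concave on $R^p$. Given the observations, the missing data are assumed to follow an exponential family with natural parameter $\theta$, whose information matrix has its eigenvalues in a fixed interval $[l,\kappa l]$. For fixed $p\ge2$ and $\kappa\to\infty$, the largest ratio of the length of a trajectory to its diameter is $\kappa^{1/2+\gamma_p+o(1)}$, where
$$\gamma_p=\frac p8-\frac3{32}\Big(1-\big(-\tfrac13\big)^p\Big).$$
The upper bound holds for all positive relaxation weights. The matching examples have a smooth, strongly concave log-likelihood. They exist for standard EM and for any weights given by a positive nondecreasing function of the step length.

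## 1 Introduction

Let $y$ be observed data with density $g(y;\theta)$, where $\theta\in R^p$, and let $k(x;\theta)$ be the density of the missing data $x$ given $y$. The Kullback distance between two parameters is
$$I(\theta',\theta)=\mathsf E_{\theta'}\Big[\log\frac{k(x;\theta')}{k(x;\theta)}\Big].$$
We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball.

To maximize $\log g(y;\theta)$, Chrétien and Hero [4] proposed the recurrence
$$\theta^{k+1}\in\operatorname{argmax}_{\theta\in R^p}\ \log g(y;\theta)-\lambda_kI(\theta^k,\theta),\qquad\lambda_k>0.\tag{1}$$
It is the EM algorithm when $\lambda_k=1$. They take $I(\theta',\cdot)$ elliptic and $\lambda_k=\lambda(|\theta^{k+1}-\theta^k|)$, with $\lambda$ continuous and vanishing only at zero. They prove that the steps tend to zero, and that convergence is superlinear when $-\log g$ is elliptic too.

These statements are asymptotic. We ask how far they can be strengthened into a bound on the sum of all the steps, uniform over likelihoods and weights. We answer this question when $k$ is an exponential family, in terms of the ratio $\kappa$ of the two ellipticity constants of $I$. Put
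$$c_1=0,\qquad c_{i+1}=\frac{1-c_i}3,\qquad\gamma_p=\frac{c_1+\dots+c_p}2=\frac p8-\frac3{32}\Big(1-\big(-\tfrac13\big)^p\Big).\tag{2}$$
For quasi-concave likelihoods and fixed $p\geq 2$, Theorems 1 and 2 show that the worst ratio of length to diameter is $\kappa^{1/2+\gamma_p+o(1)}$. If length and diameter are both measured with $\sqrt I$, the worst ratio is $\kappa^{\gamma_p+o(1)}$.

| $p$ | 2 | 3 | 4 | large $p$ |
|---|---|---|---|---|
| Euclidean exponent $1/2+\gamma_p$ | $2/3$ | $7/9$ | $49/54$ | $p/8+13/32+o(1)$ |
| Kullback exponent $\gamma_p$ | $1/6$ | $5/18$ | $11/27$ | $p/8-3/32+o(1)$ |

Section 2 gives the setting and reviews earlier work. Section 3 constructs the examples, and Section 4 proves that their exponent is optimal.

## 2 Kullback regularization in exponential families

In this section, we state our assumptions and derive the inequalities satisfied by every trajectory.

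### 2.1 The proximal recurrence

**Assumptions 1.**

*(i) The function $\log g(y;\cdot)$ is finite on $R^p$ and its upper level sets are convex.*

*(ii) With respect to a fixed measure, $k(x;\theta)=\exp(\langle\theta,T(x)\rangle-\psi(\theta))$. For some $l>0$, we have $l\,\mathrm{Id}\preceq\nabla^2\psi\preceq\kappa l\,\mathrm{Id}$ on $R^p$.*

Then $I(\theta',\theta)=D(\theta,\theta')$, where $D(a,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle$. Dividing $\psi$ by $l$ and multiplying the weights by $l$ does not change the iterates. We may therefore take $l=1$ when proving upper bounds. We use the standard inequalities
$$\max\Big(|a-b|^2,\frac{|\nabla\psi(a)-\nabla\psi(b)|^2}\kappa\Big)\le2D(a,b)\le\min\big(\kappa|a-b|^2,|\nabla\psi(a)-\nabla\psi(b)|^2\big),\tag{3}$$
and the identity $D(a,b)+D(b,a)=\langle\nabla\psi(a)-\nabla\psi(b),a-b\rangle$.

**Proposition 1.** *Let Assumptions 1 hold, and let $z_0,\dots,z_N$ be a trajectory of (1) read backwards, so that $z_N=\theta^1$. Put $\eta_j=\nabla\psi(z_j)$ and $n_j=\eta_{j+1}-\eta_j$. Then*
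$$\langle n_j,z_j-z_s\rangle\ge0\qquad(s\le j),\tag{4}$$
*and for $s\le t$,*
$$\sum_{s\le j<t}\langle n_j,z_j-z_s\rangle\le D(z_s,z_t),\qquad R(s,t):=\sum_{s\le j<t}\langle n_j,z_t-z_j\rangle\ge D(z_t,z_s).\tag{5}$$

*Proof.* By (1), $z_j$ minimizes $D(\cdot,z_{j+1})$ over the convex set $\{\theta:g(y;\theta)\ge g(y;z_j)\}$. The likelihood does not decrease along (1), so this set contains $z_s$ for $s\le j$. The optimality condition gives (4). To get (5), sum the three-point identity [3]
$$D(a,z_{j+1})-D(a,z_j)=D(z_j,z_{j+1})+\langle n_j,z_j-a\rangle$$
over $s\le j<t$, first with $a=z_s$ and then with $a=z_t$. □

### 2.2 Earlier bounds on the length

Manselli and Pucci [12] bounded the length of steepest descent curves of quasi-convex functions by $C_p$ times their diameter. Daniilidis, David, Durand-Cartagena and Lemenant [6] covered Euclidean proximal sequences, which is our case $\kappa=1$. Extensions concern other norms [13], relaxed forms of self-contractedness [7] and gradient descent [9].

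For Gaussian missing data, $\psi$ is quadratic, and a linear change of variables gives the bound $C_p\sqrt\kappa$. The further factor $\kappa^{\gamma_p}$ is thus due to the variation of the information matrix with $\theta$.

The Bregman structure of EM is used in [11] to obtain convergence rates. Bolte and Pauwels [1] give pathological Bregman trajectories for regularizers without two-sided Hessian bounds. We know of no earlier determination of the exponent of $\kappa$ for Bregman proximal sequences, even in the plane.

We borrow three ideas. Integrating over directions the progress of a curve beyond a convex hull is the mean-width method of [12, 6]. Repeatedly splitting a velocity into finer oscillations is modelled on laminates, as in [5]. Fitting a convex objective to a given curve is in the spirit of [8, 1].

## 3 Construction of long trajectories

In this section, we build a tree of primal and dual displacements, turn it into a polygon, and fit a statistical model to the polygon.

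### 3.1 Splitting trees

Put $Q(v,n)=|v|^2+|n|^2/\kappa$.

**Definition 1.** *A splitting tree is a finite rooted binary tree whose nodes $\alpha$ carry pairs $(v_\alpha,n_\alpha)\in R^p\times R^p$ such that:*

*(T1) the pair at an internal node is the sum of the pairs at its two children;*

*(T2) $\langle n_\beta,v_\alpha\rangle>0$ whenever $\beta$ is a leaf below the parent of $\alpha$;*

*(T3) $\langle n_\alpha,v_\alpha\rangle>6Q(v_\alpha,n_\alpha)$ at every node.*

Each new dimension will use copies of the following planar tree.

**Lemma 1.** *Let $0<\omega_*\le1/4$. There is a finite binary tree whose nodes carry a mass $b_\alpha>0$, a point $\varphi_\alpha\in[-\frac12,\frac12]$, a width $\omega_\alpha\in[\omega_*,1]$ and an affine function $h_\alpha(\varphi)=a_\alpha+s_\alpha\varphi$, with these properties.*

*(i) At the root, $b=1$, $\varphi=0$ and $h\equiv1$. The quantities $b$, $b\varphi$ and $bh$ add over children.*

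*(ii) $h_\alpha(\varphi_\beta)>0$ whenever $\beta$ is a leaf below the parent of $\alpha$.*

*(iii) $1/(2\omega_\alpha)\le h_\alpha(\varphi_\alpha)\le2/\omega_\alpha$ and $|a_\alpha|,|s_\alpha|\le2/\omega_\alpha^2$.*

*(iv) The leaves with $\omega_\alpha=\omega_*$, $\varphi_\alpha\ge1/4$ and $|a_\alpha|\ge1/(4\omega_*^2)$ have total mass at least $1/128$.*

*Proof.* Define $\epsilon$ by $(1-\epsilon)^m=\omega_*$, where the integer $m$ is so large that $\epsilon\le1/2$ and $(1-\epsilon^2)^m\ge1/2$.

A node of generation $j$ has an interval $[u,u+\omega]$, with $\omega=(1-\epsilon)^j$, and a type $+$, $-$ or $0$. Its function $h$ is $(1-\epsilon^2)^j$ times, respectively,
$$\frac{2(\varphi-u)}{\omega^2},\qquad\frac{2(u+\omega-\varphi)}{\omega^2},\qquad\frac1\omega.$$
The root has type $0$, generation $0$, mass $1$ and interval $[-\frac12,\frac12]$. Nodes split as follows.

- A node of type $0$ splits into types $+$ and $-$. Each child has half the mass, the same interval and the same generation.
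- A node of type $+$ and generation $j<m$ splits into types $+$ and $0$, of generation $j+1$. Both have the interval $[u+\epsilon\omega,u+\omega]$. They receive the fractions $\frac{1-\epsilon}{1+\epsilon}$ and $\frac{2\epsilon}{1+\epsilon}$ of the mass.
- Type $-$ follows the mirror image of this rule.

The leaves are the nodes of type $\pm$ and generation $m$. At a leaf, let $\varphi_\alpha$ be the midpoint of the interval. Elsewhere, let it be the mass-weighted mean over the children. Additivity of $bh$ is clear for type $0$. For type $+$ it follows from
$$(1-\epsilon^2)\left[\frac{1-\epsilon}{1+\epsilon}\,\frac{2(\varphi-u-\epsilon\omega)}{(1-\epsilon)^2\omega^2}+\frac{2\epsilon}{1+\epsilon}\,\frac1{(1-\epsilon)\omega}\right]=\frac{2(\varphi-u)}{\omega^2}.$$
This proves (i). Siblings share an interval, both their functions are positive in its interior, and the intervals are nested. This proves (ii).

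By symmetry, $\varphi_\alpha$ is the midpoint at a node of type $0$. By induction from the leaves, it is at least the midpoint for type $+$ and at most the midpoint for type $-$. The formulas for $h$ now give (iii).

Finally, follow the $+$ child from the root until $\omega\le1/4$ for the first time. The interval lies in $[\frac14,\frac12]$, and $\omega\ge1/8$. Since $\frac{1-\epsilon}{1+\epsilon}\ge(1-\epsilon)^2$, the mass is at least $\omega^2/2\ge1/128$. At each leaf below this node, $h$ vanishes at a point of $[\frac14,\frac12]$ and $|s_\alpha|\ge\omega_*^{-2}$. This proves (iv). □

**Lemma 2.** *For $p\ge2$ and $\kappa\ge\kappa_0(p)$, there is a splitting tree with $v_{\rm root}=e_1$ and $\sum_{\rm leaves}|v_\alpha|\ge c(p)\,\kappa^{1/2+\gamma_p}$, where $c(p)>0$.*

*Proof.* Let $K$ be large and write $G_\alpha=\langle v_\alpha,n_\alpha\rangle^{1/2}$. The constants $c$ and $C$, and those implied by $\asymp$, depend only on $p$.

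For $j=1,\dots,p$ we build a tree in $R^j$ that satisfies (T1), (T2) and, at every node,
$$|v_\alpha|\le CG_\alpha,\qquad|n_\alpha|\le C\sqrt K\,G_\alpha.\tag{6}$$
Some leaves are marked, and these satisfy
$$|n_\alpha|\asymp K^{3c_{j+1}/2}G_\alpha,\qquad\sum_{\rm marked}G_\alpha\ge cK^{1/2+\gamma_j}.\tag{7}$$
For $j=1$, take the single marked node $(e_1,Ke_1)$.

Given the tree in $R^j$, apply Lemma 1 with $\omega_*=K^{-c_{j+1}}$. At each marked leaf $(v,n)$, with $G=\langle v,n\rangle^{1/2}$, graft a copy of that tree carrying the pairs
$$v_\alpha=b_\alpha\Big[v+(a_\alpha-1)\frac{G^2}{|n|^2}\,n+s_\alpha\frac G{\sqrt K}\,e_{j+1}\Big],\qquad n_\alpha=b_\alpha\big[n+\varphi_\alpha G\sqrt K\,e_{j+1}\big].$$
Lemma 1(i) shows that the root of the copy is $(v,n)$ and that (T1) holds. Inside the copy,
$$\langle n_\beta,v_\alpha\rangle=b_\alpha b_\beta G^2h_\alpha(\varphi_\beta).$$
This gives (T2) for new nodes $\alpha$, and also $G_\alpha\asymp b_\alpha G\omega_\alpha^{-1/2}$. For old nodes $\alpha$, (T2) persists because the projection of each new $n_\beta$ on $R^j$ is a positive multiple of $n$.

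By (7), $G/|n|\asymp\omega_*^{3/2}$. Also $K^{-1/2}\le\omega_*^{3/2}$, since $c_{j+1}\le1/3$. Hence
$$|v_\alpha|\le Cb_\alpha G\,(1+\omega_\alpha^{-2}\omega_*^{3/2})\le CG_\alpha,\qquad|n_\alpha|\le Cb_\alpha G\sqrt K\le C\sqrt K\,G_\alpha,$$
which is (6).

Mark the leaves described in Lemma 1(iv). They satisfy
$$|n_\alpha|\asymp b_\alpha G\sqrt K\asymp K^{(1-c_{j+1})/2}G_\alpha=K^{3c_{j+2}/2}G_\alpha,$$
and within one copy their $G_\alpha$ add up to at least $cGK^{c_{j+1}/2}$. This gives (7) for $j+1$. They also satisfy
$$|v_\alpha|\ge\frac{|\langle v_\alpha,n\rangle|}{|n|}=\frac{b_\alpha|a_\alpha|G^2}{|n|}\ge cG_\alpha.$$
At $j=p$, the sum of $|v_\alpha|$ over the leaves is therefore at least $cK^{1/2+\gamma_p}$.

Let $C$ be the final constant in (6). Multiply every $n_\alpha$ by $13C^2$, and choose $K$ so that $\kappa=(13C^2)^2K$. Then (T3) holds. □

### 3.2 From trees to polygons

**Lemma 3.** *For the tree of Lemma 2, there is a continuous path $(z,\eta):[0,S]\to R^p\times R^p$, with constant velocity $(v_k,n_k)$ on each $[k-1,k]$, having the following properties. The path $z$ joins $0$ to $e_1$, has diameter at most $2$, and has length at least $\frac12\sum_{\rm leaves}|v_\alpha|$. Moreover,*
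$$\langle n_k,v_k\rangle>0,\qquad\langle n_k,z(k-1)-z(s)\rangle>0\quad(s<k-1),\tag{8}$$
$$\Delta(s,t):=\int_s^t\langle\eta(\tau)-\eta(s),z'(\tau)\rangle\,d\tau>Q\big(z(t)-z(s),\eta(t)-\eta(s)\big)\quad(s\ne t).\tag{9}$$

*Proof.* We use polygons whose edges are labelled by nodes. An edge labelled $\alpha$ is a positive multiple of $(v_\alpha,n_\alpha)$. We maintain (9) and the following property.

$(*)$ If an edge labelled $\alpha$ starts at time $t$, then $\langle n_\beta,z(t)-z(s)\rangle>0$ for all $s<t$ and all $\beta$ at or below $\alpha$.

The single edge given by the root has both properties.

Take an edge labelled by an internal node $\alpha$. Keep a fraction $\xi$ of it at each end, and never refine these two pieces again. Replace the middle by $m$ equal periods, each made of two edges labelled by the children of $\alpha$. This is possible by (T1). Use the same time interval as before. As $m\to\infty$, the new path converges uniformly to the old one and its velocity stays bounded. After an integration by parts, $\Delta$ converges uniformly as well.

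We check (9) for large $m$. If the interval between $s$ and $t$ misses the middle piece, nothing has changed.

Suppose that both times lie in the old edge. Only three labels occur there. Denote their pairs by $(v^i,n^i)$, and let $a_i(v^i,n^i)$ be the displacement made with label $i$ between the two times, with $a_i\geq 0$. All pairings $\langle n^i,v^{i'}\rangle$ are positive by (T1) and (T2). For either order of $s$ and $t$, $\Delta(s,t)$ is the integral of $\langle\eta'(\tau'),z'(\tau)\rangle$ over a triangle. Keeping only pairs of times with equal labels gives
$$\Delta(s,t)\ge\frac12\sum_ia_i^2\langle n^i,v^i\rangle>3\sum_ia_i^2Q(v^i,n^i)\ge Q\Big(\sum_ia_i(v^i,n^i)\Big).$$

In all other cases the interval contains one of the two end pieces. Then $|s-t|$ is bounded below, and (9) persists by compactness.

We now check $(*)$. Every displacement inside the old edge is a nonnegative combination of the $v^i$, and each $v^i$ pairs positively with every $n_\beta$ at or below $\alpha$. This gives $(*)$ for the new edges. For later edges, $z$ has changed only on the middle piece, where the strict inequality persists for large $m$.

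Repeat the operation until only leaf labels and end pieces remain. Choose $\xi$ so that $(1-2\xi)^{\rm depth}\ge1/2$. The edges labelled by a leaf $\alpha$ then have total $z$-length at least $|v_\alpha|/2$. Choose each $m$ large enough to keep $z$ within $1/2$ of the segment $[0,e_1]$. Finally, reparametrize so that each edge takes unit time. □

### 3.3 The statistical model

We use the interpolation theorem of Taylor, Hendrickx and Glineur [14]. For $\kappa>1$, finitely many triples $(z_i,\eta_i,\psi_i)$ are the points, gradients and values of a $1$-strongly convex function with $\kappa$-Lipschitz gradient if and only if, for all $i,j$,
$$\psi_j-\psi_i-\langle\eta_i,z_j-z_i\rangle\ge\frac{Q(z_j-z_i,\eta_j-\eta_i)-\frac2\kappa\langle\eta_j-\eta_i,z_j-z_i\rangle}{2(1-1/\kappa)}.\tag{10}$$

**Theorem 1.** *Let $p\ge2$ and $\kappa\ge\kappa_0(p)$, and let $\lambda:(0,\infty)\to(0,\infty)$ be nondecreasing. There is a model satisfying Assumptions 1, with $\log g(y;\cdot)$ smooth and strongly concave, that has the following property. Recurrence (1) with $\lambda_k=\lambda(|\theta^{k+1}-\theta^k|)$ has a finite trajectory that starts at distance $1$ from the maximizer, has diameter at most $2$, and satisfies*
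$$\sum_k|\theta^{k+1}-\theta^k|\ge c(p)\,\kappa^{1/2+\gamma_p},\qquad\sum_k\sqrt{I(\theta^k,\theta^{k+1})}\ge c(p)\,\kappa^{\gamma_p}\max_{i<j}\sqrt{I(\theta^i,\theta^j)}.$$

*Proof.* **The iterates.** Take the polygon of Lemma 3. By (8), there are constants $0<c_0<C_0$ such that
$$\langle n_k,v_k\rangle\ge c_0,\qquad\langle n_k,z(k-1)-z(s)\rangle\ge c_0(k-1-s),\qquad|\langle n_k,v_{k'}\rangle|\le C_0,$$
for all $k,k'$ and $s\le k-1$. Subdivide the edges at times $0=t_0<\dots<t_N=S$, and put $z_i=z(t_i)$ and $\eta_i=\eta(t_i)$. For a piece of duration $\tau_i=t_{i+1}-t_i$ on edge $k$, put
$$\mu_i=\tau_i\lambda(\tau_i|v_k|),\qquad u_i=\mu_in_k=\lambda(|z_{i+1}-z_i|)(\eta_{i+1}-\eta_i).$$
The function $\tau\mapsto\tau\lambda(\tau|v_k|)$ is strictly increasing and tends to zero with $\tau$. Subdividing from the last edge backwards, we can therefore arrange two things. The $\mu_i$ strictly increase within each edge, and every $\mu_i$ is less than $c_0/C_0$ times every value on a later edge.

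Put $f_i=\sum_{m<i}\langle u_m,z_{m+1}-z_m\rangle$. We claim that for $0\le i,j<N$,
$$f_j-f_i-\langle u_i,z_j-z_i\rangle\ge0,\tag{11}$$
with equality only if $j\in\{i,i+1\}$.

For $j>i$, the left side is $\sum_{i<m<j}\langle u_m-u_i,z_{m+1}-z_m\rangle$, and every term is positive. For $j<i$, it is $\sum_{j\le m<i}\langle u_i-u_m,z_{m+1}-z_m\rangle$. The terms on the edge $k$ that contains piece $i$ are positive. The terms on earlier edges, if any, add up to at least $(k-1-t_j)(c_0\mu_i-C_0\max\mu_m)>0$, where the maximum is over those edges. This proves the claim.

Add $\xi i$ to $f_i$, with $\xi>0$ small, so that (11) becomes strict for all $i\ne j$. It stays strict when $u_0$ is replaced by $0$, since $f_j>f_0$ for $j>0$.

**The missing data.** Put $\psi_i=\int_0^{t_i}\langle\eta,z'\rangle$. The left side of (10) is $\Delta(t_i,t_j)$, and
$$\langle\eta_j-\eta_i,z_j-z_i\rangle=\Delta(t_i,t_j)+\Delta(t_j,t_i)\ge0.$$
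Thus (9) implies (10) when $\kappa\ge2$. Let $\psi_\circ$ be an interpolating function. Let $V$ be its convex conjugate, mollified at scale $\epsilon$, so that $\kappa^{-1}\mathrm{Id}\preceq\nabla^2V\preceq\mathrm{Id}$. Define Lebesgue densities on $R^p$ by
$$k(x;\theta)=\exp\big((\langle\theta,x\rangle-V(x))/\epsilon-\psi(\theta)\big).$$

For a density proportional to $e^{-W}$ with $a\,\mathrm{Id}\preceq\nabla^2W\preceq b\,\mathrm{Id}$ and $a>0$, the covariance lies between $b^{-1}\mathrm{Id}$ and $a^{-1}\mathrm{Id}$. These are the Cramér–Rao and Brascamp–Lieb [2] inequalities. Since $\nabla^2\psi=\epsilon^{-2}\operatorname{Cov}_\theta(x)$, Assumption 1(ii) holds with $l=1/\epsilon$.

As $\epsilon\to0$, the mode of $k(\cdot;z_i)$ tends to $\eta_i$. By strong log-concavity, so does its mean $\epsilon\nabla\psi(z_i)$. For small $\epsilon$, (11) therefore remains strict with the slopes
$$\tilde u_0=0,\qquad\tilde u_i=\epsilon\,\lambda(|z_{i+1}-z_i|)\big(\nabla\psi(z_{i+1})-\nabla\psi(z_i)\big)\quad(1\le i<N).$$

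**The observed data.** For small $\xi'>0$, the strongly convex function
$$\max_{0\le i<N}\big(f_i+\langle\tilde u_i,\theta-z_i\rangle+\xi'|\theta-z_i|^2\big)$$
coincides with its $i$-th term near $z_i$. Convolving it with a narrow even mollifier gives a smooth strongly convex function $F$ with $\nabla F(z_i)=\tilde u_i$. Take the location family $g(y;\theta)\propto\exp(-F(\theta-y)/\epsilon)$, the observation $y=0$, and the complete data density $g(y;\theta)k(x;\theta)$.

The maximizer is $z_0=0$. For $1\le i<N$, the definition of $\tilde u_i$ is the optimality condition for a step of (1) from $z_{i+1}$ to $z_i$. The objective of that step is strictly concave, so $z_N,\dots,z_1$ is a trajectory. Its length is that of the polygon minus $|z_1-z_0|\le2$. Lemmas 2 and 3 give the first inequality. The second follows from $l|a-b|^2\le2D(a,b)\le\kappa l|a-b|^2$. □

The choice $\lambda\equiv1$ gives standard EM. If $\lambda$ is also continuous and tends to $0$ at $0$, the model satisfies the hypotheses of the superlinear convergence theorem of [4].

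## 4 Optimality of the exponent

In this section, we show that no trajectory has a larger exponent. We pass repeatedly from a portion of the trajectory to a smaller portion whose ratio of length to size is $\Gamma$ times smaller. Each passage shrinks a convex body built from the vectors $n_j$. Its $p$ widths can absorb only a limited amount of shrinking.

We use the notation of Proposition 1, take $l=1$, and delete repeated points. Fix an integer $M\ge1$ and put
$$\Gamma=\kappa^{1/(2M)},\qquad L=\lceil2\gamma_pM\rceil+10p+3.$$
Constants $C$ depend only on $p$ and $M$, and $\kappa$ is large in terms of these. We write $X\lesssim Y$ for $X\le C(\log\kappa)^CY$, and $X\approx Y$ when this holds in both directions.

By John's theorem [10], each symmetric compact convex set $P$ has an ellipsoid $E$, possibly degenerate, with $E\subset P\subset\sqrt p\,E$. We call its semi-axes, in decreasing order, the *widths* of $P$. If $P'\subset P$, the widths of $P'$ are at most $\sqrt p$ times those of $P$. If also $0<\operatorname{vol}P\le2\operatorname{vol}P'$, then $P\subset CP'$.

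### 4.1 Regular portions of a trajectory

Put $w_j=\sqrt{D(z_j,z_{j+1})}$. By (3), $w_j\le|n_j|\le\sqrt{2\kappa}\,w_j$. We also have $w_j^2\le R(j,j+1)$. For an interval of indices $B=[a,b]$, put
$$\ell(B)=\sum_{a\le j<b}w_j,\qquad Z(B)=\Big\{\sum_{a\le j<b}\beta_jn_j:|\beta_j|\le1\Big\}.$$

**Definition 2.** *A pair $(B,\delta)$ with $\delta>0$ is regular if $|\langle u,z_t-z_s\rangle|\le\delta^2$ for all $u\in Z(B)$ and $s,t\in B$. Its ratio is $\ell(B)/\delta$, and its widths are those of $Z(B)/\delta$.*

A regular pair satisfies $D(z_s,z_t)\le\delta^2$ on $B$, because $\eta_t-\eta_s\in Z(B)$. Its ratio $\rho$ and its largest width $r_1$ satisfy
$$\rho\le Cr_1\le C'\sqrt\kappa\,\rho.\tag{12}$$

**Lemma 4.** *Let $A=[a,b]$ satisfy $\Gamma\delta/10\le\ell(A)\le\Gamma^{L+1}\delta$. Suppose that $D(z_s,z_t)\le\delta^2$ for all $s\le t$ in $A$, or that $R(s,t)\le\delta^2$ for all $s\le t$ in $A$. Then there is a regular pair $(B,C\delta)$ with $B\subset A$ and $\ell(B)\gtrsim\ell(A)$.*

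*Proof.* In both cases, $|z_s-z_t|\le\sqrt2\,\delta$ and $w_j\le\delta$ on $A$.

In the first case, put $H_t=Z([t,b])+\delta\mathbb B$. For $s,s'\le t\le j$, (4) gives
$$|\langle n_j,z_s-z_{s'}\rangle|\le\langle n_j,z_j-z_s\rangle+\langle n_j,z_j-z_{s'}\rangle.$$
By (5), $|\langle u,z_s-z_{s'}\rangle|\le4\delta^2$ for all $u\in H_t$. The bodies $H_t$ decrease with $t$ and lie between $\delta\mathbb B$ and $\kappa^C\delta\mathbb B$. Group the indices by the value of $\lfloor\log_2\operatorname{vol}H_t\rfloor$. This gives at most $C\log\kappa$ intervals. For each such interval $[t_1,t_2]$, we have $Z([t_1,t_2])\subset H_{t_1}\subset CH_{t_2}$. It is therefore regular with parameter $C\delta$.

In the second case, put instead
$$H_t=\operatorname{conv}\{\pm(\eta_j-\eta_a):a\le j\le t\}+\delta\mathbb B.$$
For $j\le t\le s,s'$ we have
$$\langle\eta_j-\eta_a,z_s-z_{s'}\rangle=R(a,s)-R(j,s)-R(a,s')+R(j,s').$$
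Hence $|\langle u,z_s-z_{s'}\rangle|\le4\delta^2$ for all $u\in H_t$. These bodies increase with $t$ and lie between $\delta\mathbb B$ and $C\sqrt\kappa\,\delta\mathbb B$. Grouping by volume gives at most $C\log\kappa$ intervals with $H_{t_2}\subset CH_{t_1}$. On each of them,
$$D(z_s,z_{s'})\le\langle\eta_s-\eta_{s'},z_s-z_{s'}\rangle\le C\delta^2.$$
Subdivide each one as in the first case.

We obtain at most $C\log^2\kappa$ regular intervals, separated by single steps. These steps contribute at most $C\delta\log^2\kappa\le\ell(A)/2$. Take the interval with the largest $\ell$. □

### 4.2 Selecting smaller portions

For $a<t$, define $\sigma(a,t)\ge0$ by
$$\sigma(a,t)^2=\max_{|\beta_j|\le1}\Big\{\sum_{a\le j<t}\beta_j\langle n_j,z_t-z_j\rangle-\frac1{4\kappa}\Big|\sum_{a\le j<t}\beta_jn_j\Big|^2\Big\}.$$
This quantity is nonincreasing in $a$. Taking all $\beta_j=1$, and using (3) and (5), gives
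$$R(a,t)\le2\sigma(a,t)^2,\qquad|z_t-z_a|\le2\sigma(a,t),\qquad|\eta_t-\eta_a|\le2\sqrt\kappa\,\sigma(a,t).\tag{13}$$
The next lemma gives a large set of directions in which $z_t$ lies beyond all the points $z_s$ with $s\le a$.

**Lemma 5.** *Let $\sigma=\sigma(a,t)$ and $W=Z([a,t])\cap\sqrt\kappa\,\sigma\mathbb B$. There is $u_0\in6W$ such that $\langle u,z_t-z_s\rangle\ge\sigma^2/2$ for all $u\in u_0+W/4$ and $s\le a$.*

*Proof.* Write $u(\beta)=\sum\beta_jn_j$ and $J(\beta)=\sum\beta_j\langle n_j,z_t-z_j\rangle$. Let $\beta^*$ attain the maximum. Comparing it with its multiples by numbers in $[0,1]$ gives $J(\beta^*)\ge|u(\beta^*)|^2/(2\kappa)$. It follows that $|u(\beta^*)|\le2\sqrt\kappa\,\sigma$. With (13), this shows that $u_0=2(\eta_t-\eta_a)+u(\beta^*)$ lies in $6W$.

Let $u(\beta)\in W$, with $|\beta_j|\le1$. The definition of $\sigma$, applied to $-\beta$, gives $J(\beta)\ge-5\sigma^2/4$. The vector $u=u_0+u(\beta)/4$ has the nonnegative coefficients $2+\beta_j^*+\beta_j/4$. By (4),
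$$\langle u,z_t-z_s\rangle\ge2R(a,t)+J(\beta^*)+J(\beta)/4\ge\sigma^2/2.\qquad□$$

**Lemma 6.** *Let $(B,1)$ be regular with ratio $\rho\ge\Gamma^2$, and let $t_0$ be the left end of $B$. There are disjoint intervals $A_k=[a_k,t_k]\subset B$, $k\geq 1$, listed in increasing order, such that the numbers $\sigma_k=\sigma(a_k,t_k)$ satisfy:*

*(i) $\sum_k\sigma_k\ge\Gamma/13$;*

*(ii) $\rho\sigma_k/(2\Gamma)\le\ell(A_k)\le\rho\sigma_k/\Gamma$, and $R(s,t)\le8\sigma_k^2$ for $s\le t$ in $A_k$;*

*(iii) $\sum_k|z_{t_k}-z_{t_{k-1}}|\le3\Gamma$.*

*Proof.* Put $\bar\rho=\rho/\Gamma$ and $\ell_t=\ell([t_0,t])$. For $t>t_0$ in $B$, let
$$\sigma^*(t)=\max\{\sigma(a,t):t_0\le a<t,\ \ell_t-\ell_a\le\bar\rho\,\sigma(a,t)\}.$$
The index $a=t-1$ is allowed, because $w_{t-1}\le\sqrt2\,\sigma(t-1,t)$. Thus
$$w_{t-1}\le\sqrt2\,\sigma^*(t),\qquad\sigma(a,t)\le\max\big(\sigma^*(t),(\ell_t-\ell_a)/\bar\rho\big).\tag{14}$$
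Regularity and (5) give
$$\sigma(a,t)^2\le\sum_j|\langle n_j,z_t-z_a\rangle|+\sum_j\langle n_j,z_j-z_a\rangle\le2.$$

Call $t$ a *peak* if $\sigma^*(t')\le2\sigma^*(t)$ whenever $|\ell_{t'}-\ell_t|\le\bar\rho\,\sigma^*(t)$. From an index that is not a peak, move to an index violating this condition, and repeat. Each move more than doubles $\sigma^*$. We therefore reach a peak $t$ after a total $\ell$-distance of at most $\bar\rho\,\sigma^*(t)$. With (14), this shows that the intervals
$$[\ell_t-2\bar\rho\,\sigma^*(t),\ \ell_t+2\bar\rho\,\sigma^*(t)],\qquad t\text{ a peak},$$
cover $[0,\rho]$.

Vitali's covering lemma gives a disjoint subfamily of total length at least $\rho/3$. Discard the member containing $0$, if there is one, and call the remaining peaks $t_1<t_2<\cdots$. Then
$$\Gamma/12-\sqrt2\le\sum_k\sigma^*(t_k)\le\Gamma/2.$$
The upper bound holds because the left halves of these intervals lie in $[0,\rho]$.

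Let $a_k$ be the least index in $B$ with $\ell_{t_k}-\ell_{a_k}\le\bar\rho\,\sigma^*(t_k)$. Then $a_k>t_0$ and the $A_k$ are disjoint. Monotonicity of $\sigma$ and (14) give $\sigma_k=\sigma^*(t_k)$, which proves (i).

Since $t_k$ is a peak, (14) gives $\sigma(s,t)\le2\sigma_k$ on $A_k$ and $w_{a_k-1}\le2\sqrt2\,\sigma_k$. With (13) and the minimality of $a_k$, this proves (ii). Finally, (13) and (14) give
$$|z_{t_k}-z_{t_{k-1}}|\le2\sigma_k+2(\ell_{t_k}-\ell_{t_{k-1}})/\bar\rho,$$
and summing proves (iii). □

### 4.3 Decrease of the widths

**Lemma 7.** *Let $(B,\delta)$ be regular, with ratio $\rho\in[\Gamma^2,\Gamma^{L+1}]$ and widths $r_i$. There is a regular pair with ratio $\rho'\approx\rho/\Gamma$ and widths $r_i'\lesssim r_i/\Gamma$ that has the following property. Let $m$ be any index with $r_m'\ge1$. If $m\ge2$, assume also that*
$$r'_{m-1}\ge\Gamma^5\sqrt\kappa,\qquad r_m'\ge\min(\sqrt\kappa,\Gamma^{-5}r_m).\tag{15}$$
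*Then*
$$\prod_{i>m}\max\big(\Gamma\min(r_i',\sqrt\kappa),\Gamma^{-1}\big)\lesssim\Gamma^{-2}\prod_{i>m}\max(r_i,\Gamma^{-1}).\tag{16}$$

*Proof.* Replacing $z$ by $z/\delta$ and $\psi$ by $\delta^{-2}\psi(\delta\,\cdot)$, we may assume that $\delta=1$. Let $e_1,\dots,e_p$ be the axes of the John ellipsoid of $Z(B)$. Take the intervals of Lemma 6 and put $P_k=Z(A_k)/\sigma_k$.

**Choice of the new pair.** The $A_k$ are disjoint, so for each $i$,
$$\sum_k\sigma_k\max_{u\in P_k}|\langle u,e_i\rangle|\le\max_{u\in Z(B)}|\langle u,e_i\rangle|\le\sqrt p\,r_i.$$
By Markov's inequality and Lemma 6(i), indices $k$ of total weight $\sum\sigma_k\ge\Gamma/26$ satisfy
$$\max_{u\in P_k}|\langle u,e_i\rangle|\le Cr_i/\Gamma\quad\text{for all }i.\tag{17}$$
Let $q_i^k$ be the widths of $P_k$. Classify these indices $k$ by the $p$ integers $\lfloor\log_2\max(q_i^k,\Gamma^{-2})\rfloor$. By (12), there are at most $(C\log\kappa)^p$ classes. Some class $\mathcal K$ therefore has $\sum_{k\in\mathcal K}\sigma_k\gtrsim\Gamma$.

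Fix one $k\in\mathcal K$ and write $q_i=q_i^k$. Apply Lemma 4 to $A_k$ with parameter $3\sigma_k$. The resulting regular pair satisfies
$$\rho'\approx\rho/\Gamma,\qquad r_i'\lesssim q_i\lesssim r_i/\Gamma.$$

**Directions of progress.** For $k\in\mathcal K$, let $u_k$ and $W_k$ be given by Lemma 5 on $A_k$, and put
$$U_k=\frac\Gamma{\sigma_k}\Big(u_k+\frac14W_k\Big)+\frac1\Gamma\mathbb B.$$
Using the axes of the John ellipsoid of $P_k$, we find
$$\operatorname{vol}U_k\gtrsim\prod_{i=1}^p\max\big(\Gamma\min(q_i,\sqrt\kappa),\Gamma^{-1}\big).\tag{18}$$

Let $\mathcal T$ be the centered box with axes $e_i$ and half-sides
$$\tau_i=\Gamma\min(q_i,\sqrt\kappa)\quad(i\le m),\qquad\tau_i=\max(r_i,\Gamma^{-1})\quad(i>m).$$
We claim that all the $U_k$ lie in $\Lambda\mathcal T$ for some $\Lambda\lesssim1$. Every $\tau_i\gtrsim\Gamma^{-1}$, so it suffices to prove $\Gamma|\langle w,e_i\rangle|\lesssim\tau_i$ for $w\in P_k\cap\sqrt\kappa\,\mathbb B$.

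For $i>m$, this follows from (17). For $i<m$, and for $i=m$ when $r_m'\ge\sqrt\kappa$, it follows from $|w|\le\sqrt\kappa\lesssim q_i$.

In the remaining case, $i=m$ and $r'_m<\sqrt\kappa$. Write $w=w_++w_-$, where $w_+$ is the projection on the first $m-1$ axes of the John ellipsoid of $P_k$. Then $|w_-|\lesssim q_m$. If $m=1$, then $w_+=0$. Otherwise $w_+\in(\sqrt\kappa/q_{m-1}^k)P_k$, and (15) and (17) give
$$|\langle w_+,e_m\rangle|\lesssim\Gamma^{-6}r_m\lesssim q_m.$$
Together with $|w|\le\sqrt\kappa$, this proves the claim.

**Counting overlaps.** We have $\tau_i\lesssim\max(r_i,\Gamma^{-1})$ for all $i$. Also $r_ie_i\in Z(B)$, and $|z_t-z_s|\le\sqrt2$ on $B$. Regularity thus gives $|\langle u,z_t-z_s\rangle|\lesssim1$ for $u\in\Lambda\mathcal T$ and $s,t\in B$.

By Lemma 5, for $u\in U_k$ and $0\le k'<k$,
$$\langle u,z_{t_k}-z_{t_{k'}}\rangle\ge\Gamma\sigma_k/2-|z_{t_k}-z_{t_{k'}}|/\Gamma.$$
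Fix $u$, and add these inequalities along the successive $k\in\mathcal K$ with $u\in U_k$, starting from $k'=0$. The left sides telescope. The subtracted terms add up to at most $3$, by Lemma 6(iii). Hence
$$\sum_{k\in\mathcal K:\ u\in U_k}\Gamma\sigma_k\lesssim1.$$
Integration over $\Lambda\mathcal T$ gives $\Gamma\sum_{k\in\mathcal K}\sigma_k\operatorname{vol}U_k\lesssim\prod_i\tau_i$. Insert (18) and $\sum_{\mathcal K}\sigma_k\gtrsim\Gamma$, cancel the first $m$ factors, and use $r_i'\lesssim q_i$. This is (16). □

**Theorem 2.** *For every $p\ge1$ and $\varepsilon>0$, there is a constant $C=C(p,\varepsilon)$ with the following property. Under Assumptions 1, every finite trajectory of (1), with arbitrary positive weights, satisfies*
$$\sum_k\sqrt{I(\theta^k,\theta^{k+1})}\le C\kappa^{\gamma_p+\varepsilon}\max_{i<j}\sqrt{I(\theta^i,\theta^j)},$$
$$\sum_k|\theta^{k+1}-\theta^k|\le C\kappa^{1/2+\gamma_p+\varepsilon}\max_{i,j}|\theta^i-\theta^j|.$$

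*Proof.* By (3), the second bound follows from the first. Put $\delta^2=\max_{s\le t}D(z_s,z_t)$. We show that $\sum_jw_j\le\Gamma^L\delta$ when $\kappa$ is large in terms of $p$ and $M$. This suffices, because $\Gamma^L\le\kappa^{\gamma_p+(5p+2)/M}$, $M$ is arbitrary, and Assumptions 1 remain true when $\kappa$ is increased.

Suppose that the bound fails along a sequence $\kappa\to\infty$. Since $w_j\le\delta$, we can truncate each trajectory so that its $\ell$-length lies in $[\Gamma^L\delta,(\Gamma^L+1)\delta]$. Lemma 4 gives a regular pair of ratio $\approx\Gamma^L$. Apply Lemma 7 successively $L-2$ times.

Pass to a subsequence along which the logarithms to base $\Gamma$ of all the widths converge in $[-\infty,\infty)$. For any one of the $L-2$ transitions, denote the limits before and after it by $t_i$ and $t_i'$. Logarithmic factors disappear in the limit, so
$$t_i'\le t_i-1.\tag{19}$$
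Note that $\log_\Gamma\sqrt\kappa=M$.

Call a transition *exceptional* if some interval $[t_i',t_i]$ meets $[-1,0]\cup[M,M+5]$. By (19), there are at most $10p$ exceptional transitions. In every other transition, each index is of one of three kinds:

- *high*, if both values exceed $M+5$;
- *middle*, if both values lie in $(0,M)$;
- *low*, if both values are below $-1$.

The three kinds occur in this order as $i$ increases. By (12), the index $1$ is not low. In the limit, a low index contributes equally to both sides of (16).

Consider the potential
$$\Psi=\sum_{i=1}^pc_i\min\big(\max(t_i,0),M\big)\in[0,2\gamma_pM].$$
It never increases. We show that it drops by at least $1$ at each transition that is not exceptional. From (2),
$$c_i+3c_{i+1}=1,\qquad c_i+c_{i+1}\ge\tfrac13,\qquad c_i\ge\tfrac29\quad(i\ge2\text{ in the last inequality}).$$

There is a middle index. Otherwise, (16) with $m$ the last high index would give $0\le-2$. Let $m,\dots,m'$ be the middle indices.

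If $m\ge2$ and $t_m-t_m'\ge5$, the potential drops by at least $10/9$. In all other cases Lemma 7 applies at $m$, and (16) gives
$$\sum_{m<i\le m'}(t_i-t_i'-1)\ge2.$$
Hence $m'>m$. The summands are nonnegative by (19), so the potential drops by at least
$$\sum_{i=m}^{m'}c_i+2\min_{m<i\le m'}c_i.$$
If $m'=m+1$, this equals $c_m+3c_{m+1}=1$. If $m'\ge m+2$, it is at least $\frac13+\frac29+\frac49=1$.

It follows that $L-2-10p\le2\gamma_pM$, which contradicts the definition of $L$. □

If the likelihood has a maximizer $\theta^*$, the proof of Proposition 1 shows that $I(\theta^k,\theta^*)$ is nonincreasing. An infinite trajectory is then bounded, and Theorem 2 bounds its entire length.

## 5 Conclusion

For quasi-concave likelihoods and uniformly elliptic exponential families of missing data, the steps of relaxed EM satisfy a length bound that is uniform in the likelihood and the weights. For $p\ge2$, the optimal exponent of $\kappa$ in the ratio of length to diameter is $1/2+\gamma_p$. It is not lowered by requiring strong concavity with no prescribed modulus, nor by using a nondecreasing step-length rule that gives superlinear convergence. The proof of Theorem 2 uses only the Hessian bounds on $\psi$, so it applies to every Bregman proximal method with such a regularizer.

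We have not determined whether the factor $\kappa^\varepsilon$ can be removed, or how the constants grow with $p$. The upper bound does not cover curved families of missing data, or the Poisson tomography model of [4], whose regularizer is not uniformly elliptic.
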